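\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Minimax detection and localization of subspace change points in dynamic heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The connection probabilities of a dynamic network may move at every time step while its latent subspace changes only occasionally. This paper determines, up to constant factors, when such subspace change points can be found and how accurately they can be located. For networks of bounded rank with $n$ nodes and $T$ layers, spacing $\Delta$, squared subspace jump $\delta$ and information per layer $\kappa$, the boundary is $\Delta\kappa\simeq n+\sqrt{n\log(T/\Delta)}/\delta$. Above it, the minimax localization error is of order $\{1+n/(\Delta\kappa\delta)\}\log(T/\Delta)/(\kappa\delta)$. A change can thus be located even when it is far smaller than the error in estimating either subspace. Neither positivity nor a bounded condition number is assumed. A polynomial-time version of the method has the same guarantees under one more condition, which does not involve $\delta$. Under the assumptions for which Zhang, Zhang, Sun and Wang proved an error of $o(\Delta)$, this version recovers every change point exactly.
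\end{abstract}

\section{Introduction}

A dynamic network records the interactions within a fixed set of nodes at successive times. The intensity of these interactions often fluctuates from one layer to the next, whereas the structure behind them, such as a division into communities, persists. The times of interest are then those at which the structure changes.

Most optimality theory for change points concerns piecewise constant means. See \citet{Wang2021} for networks, \citet{Verzelen2023} for scalar sequences, and \citet{Liu2021} and \citet{Pilliat2023} for vectors, where the detection boundary for dense changes involves the square root of the dimension. That theory does not apply when the mean moves at every step. \citet{Zhang2023} formulated the problem of subspace change points in the model of \citet{Arroyo2021}. Let $\rho$ be the sparsity, and let the nonzero singular values of each probability matrix be balanced and at least $n\rho\alpha$. Their Theorem 1 gives a localization error $o_p(\Delta)$ when
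\begin{equation}\label{eq:old}
T\preceq n,\qquad \min\{n\rho,n^2\rho^2\}\,\alpha^4\Delta\delta\succ\log^2(n+T).
\end{equation}
Their lower bound uses an example with $\alpha\simeq\delta\simeq1$, so it leaves the dependence on these two parameters open. A journal version appeared as \citet{Zhang2025}; our comparisons are with the arXiv version.

Related problems without change points are better understood. \citet{LeiLin2023} analyze a debiased spectral method for multi-layer block models, and \citet{Lei2024} find the statistical and low-degree thresholds of a two-block model with unknown layer signs. \citet{Agterberg2026} treats estimation of a common subspace under homoskedastic noise. Under a stronger signal condition, that paper also shows that the squared error fluctuates on a scale $\sqrt n$ times smaller than its mean. \citet{Brahma2026} study two-sample tests of subspace equality for networks.

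In this paper we obtain matching upper and lower bounds for the subspace change point problem. They are expressed through
\begin{equation}\label{eq:info}
\theta=n^2\rho\alpha^2,\qquad \kappa=\min\{\theta,\theta^2\},\qquad
\gamma=\kappa\delta\min\Big\{1,\frac{\Delta\kappa\delta}{n}\Big\}.
\end{equation}
For failure probability $\eta$ and $x=\log\{T/(\Delta\eta)\}$, the detection boundary is $\Delta\kappa\simeq n+\sqrt{nx}/\delta$ and the minimax localization error is of order $x/\gamma$. Condition \eqref{eq:old} implies $\Delta\kappa\delta\succ n\log^2(n+T)$, so the requirement on $\delta$ is weakened by a factor of more than $\sqrt n$. The restriction $T\preceq n$ and the balance of the singular values are removed as well. We know of no earlier result that gives this boundary or this rate for general latent subspaces.

The method does not compare two estimated subspaces. It multiplies the data on both sides by matrices learned from other edges, and tests the rank of the resulting matrix of bounded size. Errors in the learned matrices cannot raise the rank, so they cost power but create no false alarms. Several ingredients are borrowed: node splitting \citep{ChenLei2018}, projection on a direction learned from independent data \citep{WangSamworth2018}, truncation and majority voting from robust mean estimation \citep{Lugosi2019}, and the use of estimated ranks to orient the refinement \citep{Zhang2023}.

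Section 2 describes the method. Section 3 gives its guarantees and the lower bounds. Section 4 concludes, and all proofs are in the Appendix.

\paragraph{Notations.} We write $a\prec b$, $a\preceq b$ and $a\simeq b$ for $a=o(b)$, $a=O(b)$ and $a\preceq b\preceq a$. The Euclidean and spectral norms are $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For a matrix $X$, $\sigma_j(X)$ is its $j$-th largest singular value (zero if there is none), $\Pi_X$ is the projector on its column space $\col(X)$, and $X_S$ consists of its rows in $S$. We obtain $\off(X)$ by setting the diagonal to zero, and $[X]_b$ by setting to zero the entries of absolute value above $b$. For a time interval $J$, $A_J[S,B]$ is the $|S|\times|J||B|$ matrix formed by placing the blocks $A_t[S,B]$, $t\in J$, side by side; $P_J[S,B]$ is defined likewise. Powers of two include $1$. Positive constants $c,C,C_0,\ldots$ depend only on the rank bound $R$.

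\section{Proposed method}

We observe symmetric adjacency matrices $A_1,\ldots,A_T$ whose entries $A_{t,ij}$, $i<j$, are independent Bernoulli variables with means $P_{t,ij}$. Self-loops play no role. The change points $\Gamma=\{\tau_k\}_{k=1}^K$ satisfy $1=\tau_0<\tau_1<\cdots<\tau_{K+1}=T+1$, and on the \emph{segment} $[\tau_{k-1},\tau_k)$,
\begin{equation}\label{eq:model}
P_t=\rho V^{(k)}M_t(V^{(k)})^\top\in[0,\rho]^{n\times n}.
\end{equation}
Here $\rho\le1$, $V^{(k)}$ has between $1$ and $R$ orthonormal columns, and the symmetric invertible matrices $M_t$ vary arbitrarily with $t$. Every segment has length at least $\Delta$, an integer with $\Delta\ge3$, and
\[
\delta_k=\|V^{(k+1)}(V^{(k+1)})^\top-V^{(k)}(V^{(k)})^\top\|_F^2\ge\delta>0 .
\]
Let $\gamma_k\ge\gamma$ be given by \eqref{eq:info} with $\delta_k$ in place of $\delta$.

The method takes as input $\rho$, $R$, $\Delta$ and a level $x\ge2$. Let $L$ be the largest power of two not exceeding $\Delta/3$, and call $I_j=((j-1)L,jL]$ the $j$-th \emph{window}.

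\subsection{The detection statistic}

The following lemma underlies the construction.

\begin{lemma}\label{lem:capture}
Let $X=DG+N$, where $G$ is square, $\sigma_{\min}(G)\ge g>0$, $\sigma_j(D)\ge s>0$ and $\|\Pi_DN\|\le sg/2$. Then
\[
\sigma_j(\Pi_XD)\ge\frac s4\min\Big\{1,\frac{sg}{\|N\|}\Big\}.
\]
\end{lemma}

The lemma is informative even when the noise $N$ is much larger than the signal. We use it once across time and once across nodes, and these two uses produce the two minima in \eqref{eq:info}.

Assign the nodes independently and uniformly to seven blocks $B_1,\ldots,B_7$. A \emph{view} $(B,B',B'',S)$ is one of
\[
(B_1,B_2,B_3,\ B_4\cup\cdots\cup B_7),\qquad (B_5,B_6,B_7,\ B_1\cup\cdots\cup B_4).
\]
All quantities below are computed in both views. For each window $I$, Section 2.2 provides \emph{pilots} $U_I$ and $U_I'$. These have at most $R$ orthonormal columns, and their rows are indexed by $B$ and $B'$, respectively. They use only the edges between $B''$ and $B\cup B'$ during $I$. Let $\widehat r(I)$ be the number of columns of $U_I$ in the first view.

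\emph{Weights.} Take an interval $J$, a level $z\ge1$, and orthonormal matrices $U,U'$ on $B,B'$ with columns $u_i,u'_j$. For $t\in J$ define
\[
(F_t)_{ij}=\big\langle[u_iu_j'^\top]_b,\ A_t[B,B']\big\rangle,\qquad b=|J|^{1/4}\sqrt{\rho/z}.
\]
Stack the $F_t$ vertically into $F$, let $O$ be an orthonormal basis of $\col(F)$, and put
\[
W(J,z;U,U')=(\Id_{|J|}\otimes U)\,O .
\]
This matrix has at most $R$ orthonormal columns. The same definition applies to any ordered pair of distinct blocks.

\emph{Compression.} Given two distinct windows, name them $I$ and $I'$ so that $\widehat r(I)\le\widehat r(I')$, with $I$ the earlier one in case of a tie. Put
\[
X_I=A_I[S,B']\,\big[W(I,x;U_I',U_I)\big]_{\sqrt\rho},
\]
define $X_{I'}$ likewise, and let $Q$ be an orthonormal basis of $\col([X_I,X_{I'}])$, with columns $q_i$.

\emph{Rank test.} For a weight matrix $W$ on $J$ with columns $w_j$, define
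\[
Y(J,z;W)_{ij}=(\rho z)^{-1/2}\big\langle[q_iw_j^\top]_{\sqrt{\rho/z}},\ A_J[S,B]\big\rangle .
\]
Let $Y_0=Y(I,x;W(I,x;U_I,U_I'))$ and $Y_{J,z}=Y(J,z;W(J,z;U_{I'},U'_{I'}))$. The detection statistic is
\[
\phi(J,z)=\mathbf 1\Big\{\sigma_{\widehat r(I)+1}\big([Y_0,Y_{J,z}]\big)>8R\ \text{ in at least one view}\Big\}.
\]
It signals that $J$ contains a direction absent from $I$. The pair of windows is \emph{flagged} if $\phi(I',x)=1$. Within a view, the four stages (pilots, weights, compression, test) read the disjoint edge sets $B''\times(B\cup B')$, $B\times B'$, $S\times B'$ and $S\times B$.

\subsection{Two pilot estimators}

We define $U_I$; exchanging $B$ and $B'$ gives $U_I'$.

The \emph{spectral pilot} follows the idea of \citet{LeiLin2023}. Let $\bar x=x+\log(nL)$ and $\varepsilon=C_\star(nL\rho^2+n\rho\sqrt L\,\bar x+\bar x^2)$, with $C_\star$ a large constant. Then $U_I$ consists of the eigenvectors of $\off(A_I[B,B'']A_I[B,B'']^\top)$ with eigenvalues above $4\varepsilon$, keeping at most $R$ of them.

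The \emph{exhaustive pilot} needs less signal but takes exponential time. For each $q\le R$, fix $1/8$-nets in spectral norm of the sets of orthonormal $q$-column matrices on $B''$ and on $B'$, each of size at most $17^{qn}$. A \emph{candidate} is a pair $(U'',U')$ from these nets with a common $q$. Fix also a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^B$ of size at most $5^n$, and put $z_0=11Rn$. For each candidate, form a matrix $\widehat X$ with one column
\[
\widehat y\in\arg\min_{y\in\mathbb R^B}\ \max_{u\in\mathcal N}\Big|u^\top y-\big\langle[uw^\top]_{\sqrt{\rho/z_0}},A_I[B,B'']\big\rangle\Big|
\]
for each column $w$ of $W(I,x;U'',U')$. Choose a candidate for which $\widehat X$ has the most singular values above $32\sqrt{R\rho z_0}$, and let $U_I$ consist of the corresponding left singular vectors.

\subsection{Detection algorithm}

Fix a power of two $h_0\le L$, with default $h_0=L$. For a power of two $h\le L$, put
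\[
y_h=x+2\log\big(1+|\log_2(h/h_0)|\big).
\]
For an interval $J$ of length $h$, let $m$ be the largest power of two not exceeding $\min\{h,y_h\}$, and cut $J$ into $m$ intervals of equal length. Set $\Phi(J)=1$ if $\phi(\cdot,c_\star y_h/m)=1$ on more than half of them, and $\Phi(J)=0$ otherwise. Here $c_\star$ is a large constant. An \emph{$h$-cell} is an integer interval of the form $((i-1)h,ih]$.

\medskip
\noindent\textbf{Algorithm 1.} Start from $j=2$ and repeat the following while $(j+2)L\le T$.
\begin{enumerate}
\item If the pair $\{I_{j-1},I_{j+1}\}$ is not flagged, increase $j$ by $1$ and skip Steps 2--4.
\item Let $\{I,I'\}=\{I_{j-1},I_{j+2}\}$, named as in Section 2.1, and use this pair to define $\Phi$. Number the times in $I_j\cup I_{j+1}$ as $1,\ldots,2L$, starting next to $I$. Set $\widehat\nu=2L+1$.
\item For $h=L,L/2,\ldots,1$, evaluate $\Phi$ on the $h$-cells contained in $[1,2L]\cap(\widehat\nu-4h,\widehat\nu]$. If any of them has $\Phi=1$, replace $\widehat\nu$ by the smallest right endpoint of such a cell.
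\item Output $(j-1)L+\widehat\nu$ if $I=I_{j-1}$, and $(j+1)L+2-\widehat\nu$ otherwise. Increase $j$ by $3$.
\end{enumerate}
The outputs form $\widehat\Gamma=\{\widehat\tau_k\}_{k=1}^{\widehat K}$. With the spectral pilot the algorithm runs in polynomial time.

\section{Theory}

Let $C_0$ be a sufficiently large constant.

\begin{assumption}\label{as:1}
For all $t$, $\sigma_{\min}(M_t)\ge n\alpha$. Moreover, $n\alpha^2\ge C_0x$ and $n\ge x^3$.
\end{assumption}

No bound is placed on $\sigma_{\max}(M_t)/\sigma_{\min}(M_t)$, so block models with weak community contrast are covered. The last two inequalities allow $T$ to be any power of $n$, provided $n\alpha^2\succ\log n$.

\begin{assumption}\label{as:2}
(1) $\Delta\kappa\ge C_0\big(n+\sqrt{nx}/\delta\big)$.

(2) If the spectral pilot is used, then also $\Delta n^2\rho^2\alpha^4\ge C_0\bar x^2$.
\end{assumption}

The term $n$ in part (1) pays for pilots of constant accuracy, and only the other term depends on the size of the change. For example, let $\alpha\simeq1$, $\rho\simeq1/n$ and $\log T\simeq x\simeq\log n$. Then \eqref{eq:old} needs $\Delta\delta\succ\log^2n$. Assumption \ref{as:2}, including part (2), needs only $\Delta\ge C\log^2n$ and $\Delta\delta\ge C\sqrt{(\log n)/n}$.

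Call the node partition \emph{regular} if $(V^{(k)}_{B_i})^\top V^{(k)}_{B_i}$ has smallest eigenvalue at least $1/16$ for all $i$ and $k$. The next result describes the statistic $\phi$.

\begin{proposition}\label{prop:test}
There is a constant $C_2\ge1$ such that the following holds under Assumptions \ref{as:1} and \ref{as:2}, for a fixed regular partition and two distinct windows.

(1) If both windows lie in one segment, the pair is flagged with probability at most $C_2e^{-x}$.

(2) Suppose one window lies in $[\tau_{k-1},\tau_k)$ and the other in $[\tau_k,\tau_{k+1})$. There is an event of probability at least $1-C_2e^{-x}$, determined by the layers in $I\cup I'$, on which the pair is flagged and the following is true. Conditionally on those layers, for each $z\ge1$ and each interval $J$ disjoint from $I\cup I'$,
\begin{itemize}
\item $\phi(J,z)=1$ has probability at most $C_2e^{-z}$ if $J$ lies in the segment of $I$;
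\item $\phi(J,z)=0$ has probability at most $C_2e^{-z}$ if $J$ lies in the segment of $I'$, $|J|\gamma_k\ge C_2z$ and $|J|\theta^2\ge C_2z^2$.
\end{itemize}
\end{proposition}

The vote in $\Phi$ removes the quadratic dependence on $z$, and this leads to the main result.

\begin{theorem}\label{thm:upper}
There is a constant $C_1$ such that, under Assumptions \ref{as:1} and \ref{as:2}, with probability at least $1-C_1(T/\Delta)e^{-x}$, Algorithm 1 has $\widehat K=K$ and the following accuracy.

(1) If $h_0$ is the smallest power of two with $h_0\gamma\ge C_1x$, then
\[
\max_k|\widehat\tau_k-\tau_k|\le\frac{4C_1x}{\gamma}=4C_1\,\frac{x}{\kappa\delta}\max\Big\{1,\frac{n}{\Delta\kappa\delta}\Big\}.
\]

(2) If $h_0=L$, so that neither $\alpha$ nor $\delta$ is used, then for every $k$,
\[
|\widehat\tau_k-\tau_k|\le 4C_1\,\frac{x+2\log\log_2(\Delta\gamma_k)}{\gamma_k}.
\]
\end{theorem}

The errors are integers, so recovery is exact once the bound is below one. This is the case throughout the regime \eqref{eq:old}.

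\begin{corollary}\label{cor:exact}
Suppose that $\sigma_{\min}(M_t)\ge n\alpha$ for all $t$ and that \eqref{eq:old} holds as $n\to\infty$. Then Algorithm 1 with the spectral pilot, $h_0=L$ and $x=2\log(n+T)$ satisfies $\Prob(\widehat\Gamma=\Gamma)\to1$.
\end{corollary}

We turn to lower bounds. Let $\mathcal Q$ be the class of all distributions \eqref{eq:model} with $K\ge1$, segment lengths at least $\Delta$, jumps $\delta_k\ge\delta$, and $\sigma_{\min}(M_t)\ge n\alpha$ for all $t$. Let $H$ denote the Hausdorff distance, taken to be infinite for an empty estimate. The infima below range over all estimators, randomized or not.

\begin{theorem}\label{thm:lower}
Let $R\ge3$, $n\ge6$, $\alpha\le1/12$, $\delta\le1$ and $T\ge4\Delta$.

(1) If $\Delta\kappa\le n/480$, then $\inf_{\check\Gamma}\sup_{\mathcal Q}\Prob\{H(\check\Gamma,\Gamma)\ge\Delta\}\ge1/4$.

(2) There is an absolute constant $C_3$ such that, for every integer $1\le h\le\Delta$,
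\[
\inf_{\check\Gamma}\sup_{\mathcal Q}\Prob\{H(\check\Gamma,\Gamma)\ge h/2\}\ge1-\exp\Big\{-\frac{T}{576\Delta}e^{-C_3h\gamma}\Big\}.
\]
\end{theorem}

The two theorems match. Let $\mathcal H(\eta)$ be the smallest integer $h\ge0$ for which some estimator satisfies $H(\check\Gamma,\Gamma)\le h$ with probability at least $1-\eta$ throughout $\mathcal Q$.

\begin{corollary}\label{cor:minimax}
There are constants $c,C$ with the following property. Assume the conditions of Theorem \ref{thm:lower}, let $\eta\le10^{-6}$ and $x=\log\{T/(\Delta\eta)\}$, and suppose $n\alpha^2\ge Cx$ and $n\ge Cx^3$. Then
\begin{align*}
\Delta\kappa\le c\big(n+\sqrt{nx}/\delta\big)&\quad\Longrightarrow\quad\mathcal H(\eta)\ge\Delta/2,\\
\Delta\kappa\ge C\big(n+\sqrt{nx}/\delta\big)&\quad\Longrightarrow\quad\tfrac12\lfloor cx/\gamma\rfloor\le\mathcal H(\eta)\le\lfloor Cx/\gamma\rfloor .
\end{align*}
\end{corollary}

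The rate has two elbows. When $\theta<1$, a single layer does not reveal the signs of $M_t$, and the information per layer falls from $\theta$ to $\theta^2$. When $\sqrt{nx}\prec\Delta\kappa\delta\prec n$, the direction of the change can be learned only in part. The error then grows by the factor $n/(\Delta\kappa\delta)$, but remains $o(\Delta)$.

\begin{remark}
Where Assumption \ref{as:2}(2) fails, we attain the minimax rate only with the exhaustive pilot. Some such condition is probably needed in polynomial time. Assuming the low-degree conjecture, \citet{Lei2024} show in their asymptotic regime that $\Delta$ layers of a two-block model with $\alpha\simeq1$ cannot be efficiently distinguished from Erd\H os--R\'enyi layers when $n\rho\sqrt\Delta\le\frac12(\log n)^{-1.4}$. We prove no computational lower bound here.
\end{remark}

\section{Conclusion}

We have found the detection boundary and the localization rate for network subspace change points, with no logarithmic gap. Both come from a rank test on doubly compressed data, which needs only crude estimates of the subspaces. The contribution is theoretical: the constants are not optimized, and we report no numerical experiments. Open questions include growing ranks, adaptation to $\rho$ and $\Delta$, and whether the iterated logarithm in Theorem \ref{thm:upper}(2) is necessary when $\alpha$ and $\delta$ are unknown.

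\section*{Appendix A: Technical proofs}

Besides the scalar Bernstein inequality, we use three standard results on sums of independent terms $\zeta_e$ with $\|\zeta_e\|\le b$.
\begin{itemize}
\item Talagrand's inequality \citep{KleinRio2005}. For centered vectors with $\sum_e\E\langle u,\zeta_e\rangle^2\le v$ for all unit $u$, we have $\|\sum\zeta_e\|\le C(\E\|\sum\zeta_e\|+\sqrt{vz}+bz)$ with probability at least $1-e^{-z}$.
\item Matrix Bernstein \citep{Tropp2012}. For centered symmetric $d\times d$ matrices with $\|\sum\E\zeta_e^2\|\le v$, we have $\|\sum\zeta_e\|\le C(\sqrt{vz}+bz)$ with probability at least $1-2de^{-z}$.
\item Matrix Chernoff \citep{Tropp2012}. For positive semidefinite $d\times d$ matrices with $\sum\E\zeta_e=\mu\,\Id$, we have $\lambda_{\min}(\sum\zeta_e)\ge\mu/2$ with probability at least $1-de^{-\mu/(8b)}$.
\end{itemize}
Unnumbered constants in the proofs of Proposition \ref{prop:test} and Theorem \ref{thm:upper} do not depend on $C_0$, which is chosen last. Since $L>\Delta/6$ and $n\ge x^3$, Assumption \ref{as:2}(1) gives
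\begin{equation}\label{eq:conseq}
\min\Big\{\frac{L\kappa}{n},\ \frac{L\theta^2}{x^2},\ \frac{L\kappa\delta}{x^2},\ \frac{L\gamma}{x}\Big\}\ge\frac{C_0}{6}.
\end{equation}
We also use $(n\rho\alpha)^2=\rho\theta$, $\delta_k\le2R$, and $\alpha\le1$, which follows from $\|P_t\|\le n\rho$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:capture}.} Let $a$ be a unit vector in the span of the top $j$ right singular vectors of $D$. Put $y=Da$, so that $\|y\|\ge s$. The vector $w=XG^{-1}a=y+NG^{-1}a$ lies in $\col(X)$ and satisfies
\[
\langle y,w\rangle\ge\|y\|^2-\|y\|\,\|\Pi_DN\|/g\ge\|y\|^2/2,\qquad\|w\|\le\|y\|+\|N\|/g.
\]
Hence $\|\Pi_XDa\|\ge\langle y,w\rangle/\|w\|\ge s^2/\{2(s+\|N\|/g)\}$. The max-min formula for $\sigma_j$ finishes the proof. \hfill$\blacksquare$

\medskip
The proof of Proposition \ref{prop:test} needs four more lemmas.

\begin{lemma}\label{lem:conc}
Let $\xi$ have independent Bernoulli coordinates with means at most $\rho$. Let $a_1,\ldots,a_d$ be fixed vectors with disjoint supports and $\|a_i\|\le1$, and put $Z_i=\langle[a_i]_b,\xi\rangle$. Then $|\E Z_i-\langle a_i,\E\xi\rangle|\le\rho/b$. For fixed $u$ with $\|u\|\le1$, each of
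\[
|\langle u,Z-\E Z\rangle|\le\sqrt{2\rho z}+bz,\qquad\|Z-\E Z\|\le C(\sqrt{\rho d}+\sqrt{\rho z}+bz)
\]
holds with probability at least $1-2e^{-z}$. In particular, for $b=\sqrt{\rho/z}$,
\begin{equation}\label{eq:scalar}
\Prob\big\{|Z_1-\langle a_1,\E\xi\rangle|>4\sqrt{\rho z}\big\}\le2e^{-z}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} The bias is at most $\rho\sum_e|a_{ie}|\mathbf 1\{|a_{ie}|>b\}\le\rho/b$. Each $\xi_e$ enters at most one coordinate of $Z$, with a coefficient bounded by $b$. Moreover, $\operatorname{Var}\langle u,Z\rangle\le\rho$ and $\E\|Z-\E Z\|^2\le\rho d$. Apply the inequalities of Bernstein and Talagrand. \hfill$\blacksquare$

\medskip
Let $V$ be the basis of a segment, with $r$ columns. An orthonormal matrix $U$ on a block $B$ is \emph{aligned} if it has exactly $r$ columns and $\sigma_r(U^\top V_B)\ge1/8$. For a regular partition and an orthonormal $U$ with $r$ columns,
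\begin{equation}\label{eq:aligned}
\|(\Id-\Pi_{V_B})U\|\le1/2\quad\Longrightarrow\quad\sigma_r(U^\top V_B)\ge\tfrac{\sqrt3}{2}\cdot\tfrac14\ge\tfrac18 .
\end{equation}

\begin{lemma}\label{lem:weights}
Let $J$ be an interval of length $\ell$ in the segment of $V$, and let $U,U'$ be fixed aligned matrices on distinct blocks $B,B'$. Suppose $z\ge1$ and $\ell\theta^2\ge C_4z^2$ for a large constant $C_4$. Then, with probability at least $1-Ce^{-z}$,
\[
P_J[\{1,\ldots,n\},B]\;W(J,z;U,U')=VG,
\]
where $G$ is $r\times r$ and $\sigma_r(G)\ge c\sqrt{\rho\ell\kappa}$.
\end{lemma}

\noindent\textbf{Proof.} Let $D$ be the vertical stack of the matrices $\rho U^\top V_BM_t$, $t\in J$. Put $G_0=V_{B'}^\top U'$ and $N=F-DG_0$. Then $\sigma_r(G_0)\ge g:=1/8$ and $\sigma_r(D)\ge s:=\sqrt{\rho\ell\theta}/8$. The $t$-th block of $DG_0$ is $U^\top P_t[B,B']U'$.

For each $(i,j)$, apply Lemma \ref{lem:conc} with $d=\ell$ to the vector $((F_t)_{ij})_{t\in J}$. For $u$, take the corresponding subvectors of an orthonormal basis of $\col(D)$. The bias has norm at most $\sqrt\ell\rho/b=bz=\ell^{1/4}\sqrt{\rho z}$. Thus, with probability at least $1-Ce^{-z}$,
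\[
\|\Pi_DN\|\le C\ell^{1/4}\sqrt{\rho z},\qquad\|N\|\le C\big(\sqrt{\rho\ell}+\ell^{1/4}\sqrt{\rho z}\big).
\]
By hypothesis $\ell^{1/4}\sqrt{\rho z}\le C_4^{-1/4}\sqrt{\rho\ell\theta}$. So Lemma \ref{lem:capture} applies, and
\[
\sigma_r(\Pi_FD)\ge c\sqrt{\rho\ell\theta}\min\{1,\sqrt\theta\}=c\sqrt{\rho\ell\kappa}.
\]
In particular $O$ has $r$ columns. Finally, $P_J[\{1,\ldots,n\},B](\Id_\ell\otimes U)=VD^\top$, so we may take $G=D^\top O$. \hfill$\blacksquare$

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{as:1} and \ref{as:2}, for a regular partition and a window $I$ in the segment of $V$, the pilots $U_I$ and $U'_I$ are aligned with probability at least $1-Ce^{-x}$.
\end{lemma}

\noindent\textbf{Proof.} By symmetry we treat $U_I$ only. Write $A=A_I[B,B'']$, $P=\E A$ and $E=A-P$. These matrices have at most $nL$ columns.

\emph{Spectral pilot.} Let $E_j$ be the $j$-th column of $E$, and put $\Xi_j=\off(E_jE_j^\top)$. The $\Xi_j$ are independent and centered. Each $\E\Xi_j^2$ is diagonal with entries at most $n\rho^2$, and $\|\Xi_j\|\le\|E_j\|^2\le n$. As $\|E_j\|^2\le\sum_iA_{ij}+n\rho$, Bernstein's inequality gives $\|E_j\|^2\le C(n\rho+\bar x)$ outside an event of probability $e^{-3\bar x}$. Replace $\Xi_j$ by zero on that event. This changes the mean of the sum by at most $n^2Le^{-3\bar x}\le1$, and it changes the sum with probability at most $e^{-x}$. Matrix Bernstein for the recentered terms, with $z=\bar x$, now gives
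\[
\|\off(EE^\top)\|\le C(n\rho\sqrt L\,\bar x+\bar x^2)
\]
with probability at least $1-3e^{-x}$.

Let $\Omega$ be an orthonormal basis of the row space of $P$, and put $Z=A\Omega$. Lemma \ref{lem:conc} with $b=1$ gives $\|E\Omega\|^2\le C(n\rho+x^2)$ with probability at least $1-Ce^{-x}$. We have
\[
AA^\top=ZZ^\top+EE^\top-E\Omega\Omega^\top E^\top,
\]
and the diagonal entries of $ZZ^\top$ are at most $2nL\rho^2+2\|E\Omega\|^2$. For large $C_\star$, it follows that $\Sigma=\off(AA^\top)$ satisfies $\|\Sigma-ZZ^\top\|\le\varepsilon$, and also $\|E\Omega\|^2\le\varepsilon$.

Regularity gives $\sigma_r(P)^2\ge Ln^2\rho^2\alpha^2/256$. By $n\alpha^2\ge C_0$ and Assumption \ref{as:2}(2), this is at least $25\varepsilon$. Hence $\sigma_r(Z)\ge4\sqrt\varepsilon$, and by Weyl's inequality exactly $r$ eigenvalues of $\Sigma$ exceed $4\varepsilon$. Let $\Lambda$ be their diagonal matrix. From $U_I=\Sigma U_I\Lambda^{-1}$ we get $\|(\Id-\Pi_Z)U_I\|\le1/4$. Also $\|(\Id-\Pi_{V_B})\Pi_Z\|\le\|E\Omega\|/\sigma_r(Z)\le1/4$. Now use \eqref{eq:aligned}.

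\emph{Exhaustive pilot.} The weights $W$ of all candidates are independent of $A$. There are at most $R^217^{2Rn}5^n$ triples (candidate, $w$, $u$). By \eqref{eq:scalar}, with probability at least $1-e^{-n}$, every truncated statistic is within $4\sqrt{\rho z_0}$ of $u^\top Pw$. On this event $\max_{u\in\mathcal N}|u^\top(\widehat y-Pw)|\le8\sqrt{\rho z_0}$. Therefore, for all candidates,
\[
\|\widehat X-PW\|\le\varepsilon':=16\sqrt{R\rho z_0}.
\]
Since $\col(PW)\subseteq\col(V_B)$, no $\widehat X$ has more than $r$ singular values above $2\varepsilon'$. By \eqref{eq:aligned}, some fixed candidate consists of two aligned matrices. For it, Lemma \ref{lem:weights} and \eqref{eq:conseq} give $\sigma_r(PW)\ge c\sqrt{\rho L\kappa}>3\varepsilon'$ with probability at least $1-Ce^{-x}$. The selected candidate therefore has exactly $r$ singular values above $2\varepsilon'$, and $\|(\Id-\Pi_{V_B})U_I\|\le\varepsilon'/(2\varepsilon')=1/2$. Use \eqref{eq:aligned} again. \hfill$\blacksquare$

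\begin{lemma}\label{lem:glue}
Let $V,V'$ be the bases of the two segments adjacent to $\tau_k$, with ranks $r\le r'$. For a regular partition, $\sigma_{r+1}([V_S,V_S'])\ge c\sqrt{\delta_k}$ in at least one view.
\end{lemma}

\noindent\textbf{Proof.} Expanding traces, as in Lemma 1 of \citet{Zhang2023}, gives $\|(\Id-\Pi_V)V'\|_F^2=(\delta_k+r'-r)/2$. So some column $v$ of $V'$ is at distance at least $\sqrt{\delta_k/(2R)}$ from $\col(V)$.

Let $S_1,S_2$ be the sets $S$ of the two views. Let $a_i$ minimize $\|(v-Va)_{S_i}\|$, and let $d\le1$ be the larger of the two minima. Since $S_1\cap S_2=B_4$, we have $\|a_1-a_2\|\le4\|V_{B_4}(a_1-a_2)\|\le8d$. Since $S_1\cup S_2$ contains all nodes, $\|v-Va_1\|\le10d$. Thus $d\ge c\sqrt{\delta_k}$.

In the view attaining $d$, let $y=V_Sa+\beta v_S$ for arbitrary $a$ and $\beta$. Then $|\beta|\le\|y\|/d$ and $\|a\|\le4(\|y\|+|\beta|)\le8\|y\|/d$. Hence $\sigma_{r+1}([V_S,V'_S])\ge\sigma_{r+1}([V_S,v_S])\ge d/9$. \hfill$\blacksquare$

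\medskip
\noindent\textbf{Proof of Proposition \ref{prop:test}.} By Lemma \ref{lem:pilot}, the pilots of both windows are aligned in both views, except with probability $Ce^{-x}$. In that case the estimated ranks are correct. We may therefore analyze the procedure in which $I,I'$ are named by their true ranks $r\le r'$, and $\widehat r(I)$ is replaced by $r$. Let $V,V'$ be the bases of their segments. We work in one view at a time, conditioning on the edges read at earlier stages, and take a union bound at the end.

\emph{Noise in the test.} The matrix $Q$ and the weights are independent of the edges in $S\times B$. By \eqref{eq:scalar}, each entry of $Y(J,z;W)$ is within $4$ of the corresponding entry of
\[
\bar Y(J,z;W)=(\rho z)^{-1/2}Q^\top P_J[S,B]W,
\]
except with probability $2e^{-z}$. The matrix $[Y_0,Y_{J,z}]$ has at most $2R$ rows and $2R$ columns. So, outside an event of probability $Ce^{-x}$ concerning $Y_0$ and one of probability $Ce^{-z}$ concerning $Y_{J,z}$,
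\begin{equation}\label{eq:noise}
\big\|[Y_0,Y_{J,z}]-[\bar Y_0,\bar Y_{J,z}]\big\|\le8R .
\end{equation}

\emph{No change.} If $J$ lies in the segment of $I$, the columns of $[\bar Y_0,\bar Y_{J,z}]$ lie in $\col(Q^\top V_S)$, whatever $Q$ and the weights may be. The rank is then at most $r$, and \eqref{eq:noise} gives $\phi(J,z)=0$. Taking $(J,z)=(I',x)$ proves part (1).

\emph{Compression retains the change.} In the setting of part (2), take the view given by Lemma \ref{lem:glue}. By Lemma \ref{lem:weights}, \eqref{eq:conseq} and regularity, $W'=W(I,x;U_I',U_I)$ satisfies $\sigma_r(P_I[S,B']W')\ge c\sqrt{\rho L\kappa}$, except with probability $Ce^{-x}$. Given the weights, the mean of $X_I$ is $P_I[S,B'][W']_{\sqrt\rho}$. This has exactly the form $V_SG_I$, with $G_I$ of size $r\times r$. Truncation changes each entry of the mean by at most $\sqrt\rho$, so by \eqref{eq:conseq},
\[
\sigma_r(G_I)\ge\sigma_r(V_SG_I)\ge c\sqrt{\rho L\kappa}-\sqrt{Rn\rho}\ge g:=(c/2)\sqrt{\rho L\kappa}.
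\]
The same holds for $I'$. Thus $[X_I,X_{I'}]=D\diag(G_I,G_{I'})+N$, where $D=[V_S,V'_S]$ and $N$ is conditionally centered. Apply Lemma \ref{lem:conc} to each column, with $d=|S|$ and $b=\sqrt\rho$. Except with probability $Ce^{-x}$,
\[
\|\Pi_DN\|\le C\sqrt\rho\,x,\qquad\|N\|\le C\sqrt\rho(\sqrt n+x)\le2C\sqrt{\rho n}.
\]
With $s=c\sqrt{\delta_k}$ from Lemma \ref{lem:glue}, \eqref{eq:conseq} gives $\|\Pi_DN\|\le sg/2$. Lemma \ref{lem:capture} yields
\begin{equation}\label{eq:retain}
\sigma_{r+1}(Q^\top D)\ge c\sqrt{\delta_k}\min\{1,\sqrt{L\kappa\delta_k/n}\}\ge c'\sqrt{\gamma_k/\kappa}.
\end{equation}

\emph{Power.} Let $J$ lie in the segment of $I'$, with $|J|\theta^2\ge C_4z^2$. Apply Lemma \ref{lem:weights} to the weights in $Y_0$ and in $Y_{J,z}$, with failure probabilities $Ce^{-x}$ and $Ce^{-z}$. Then $[\bar Y_0,\bar Y_{J,z}]=Q^\top D\diag(G_1,G_2)$, where the blocks are square, $\sigma_{\min}(G_1)\ge c\sqrt{L\kappa/x}$ and $\sigma_{\min}(G_2)\ge c\sqrt{|J|\kappa/z}$. By \eqref{eq:retain},
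\[
\sigma_{r+1}([\bar Y_0,\bar Y_{J,z}])\ge c\min\big\{\sqrt{L\gamma_k/x},\sqrt{|J|\gamma_k/z}\big\}>16R,
\]
provided $|J|\gamma_k\ge C_2z$ and $C_2,C_0$ are large. Now \eqref{eq:noise} gives $\phi(J,z)=1$. By \eqref{eq:conseq} this covers $(J,z)=(I',x)$, so the pair is flagged.

The events concerning the pilots, $Q$, $Y_0$ and $Y_{I',x}$, including their weights, depend only on the layers in $I\cup I'$. Their intersection is the event in part (2). For $J$ disjoint from $I\cup I'$, the remaining bounds use only the randomness of the layers in $J$, so they hold conditionally. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.} \emph{The partition.} Each row of $P_t$ has norm at most $\rho\sqrt n$, so each row of $V^{(k)}$ has squared norm at most $1/(n\alpha^2)$. Apply matrix Chernoff with $\mu=1/7$. The partition is regular except with probability $7R(K+1)e^{-n\alpha^2/56}\le C(T/\Delta)e^{-x}$. Fix a regular partition.

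\emph{The scan.} Apply Proposition \ref{prop:test} to all pairs $\{I_{j-1},I_{j+1}\}$ and $\{I_{j-1},I_{j+2}\}$ that satisfy its hypotheses. There are at most $12T/\Delta$ of them. Let $j_k=\lceil\tau_k/L\rceil$. Since $\Delta\ge3L$, we have $j_1\ge4$, $j_{k+1}\ge j_k+3$ and $(j_K+2)L\le T$. Moreover, $I_{j_k-2}$ and $I_{j_k-1}$ lie in the segment before $\tau_k$, while $I_{j_k+1}$ and $I_{j_k+2}$ lie in the segment starting at $\tau_k$.

Outside the exceptional events, Step 1 finds a flag at each $j_k$, and finds none at an index at distance two or more from every $j_k$. By induction, the $k$-th refinement takes place at some $j\in\{j_k-1,j_k\}$, and the scan resumes at $j+3\in[j_k+2,j_k+3]$. Hence $\widehat K=K$. We analyze the refinement for each of these two fixed values of $j$ and take a union bound. Condition on the layers in $I\cup I'$, on the event of Proposition \ref{prop:test}(2).

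\emph{The vote.} Call a power of two $h\le L$ \emph{admissible} if $h\gamma_k\ge C_1y_h$. Since $y_{2h}\le y_h+2\log2\le2y_h$, every power of two between an admissible $h$ and $L$ is admissible. We claim that for an $h$-cell $J\subseteq[1,2L]$,
\begin{equation}\label{eq:vote}
\begin{aligned}
\Prob\{\Phi(J)=1\}&\le e^{-y_h}&&\text{if $J$ lies in the segment of $I$},\\
\Prob\{\Phi(J)=0\}&\le e^{-y_h}&&\text{if $J$ lies in the segment of $I'$ and $h$ is admissible}.
\end{aligned}
\end{equation}
Take $c_\star=\max\{4,2\log(4C_2)\}$. The pieces of $J$ have length $\ell=h/m$ and level $z=c_\star y_h/m\ge c_\star$. For admissible $h$, we have $2R\ell\kappa\ge\ell\gamma_k\ge(C_1/c_\star)z$. If $\ell=1$, then $\theta^2\ge\kappa^2\ge\{C_1/(2Rc_\star)\}^2z^2$. If $\ell>1$, then $2m>y_h$, so $z<2c_\star$ and $\ell\theta^2\ge\ell\kappa\ge C_1z^2/(4Rc_\star^2)$. For large $C_1$, the conditions of Proposition \ref{prop:test}(2) are therefore met.

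In both cases of \eqref{eq:vote}, the pieces err independently, each with probability at most $C_2e^{-z}$. A wrong vote needs at least $m/2$ errors. This has probability at most $(4C_2e^{-z})^{m/2}\le e^{-zm/4}\le e^{-y_h}$, which proves the claim.

\emph{The search.} In the numbering of Step 2, let $\nu\in[1,2L+1]$ be the first position outside the segment of $I$. The value $\widehat\nu=\nu$ gives the output $\tau_k$, so $|\widehat\tau_k-\tau_k|=|\widehat\nu-\nu|$. For every $h$, require $\Phi=0$ on the $h$-cells contained in $[1,2L]\cap(\nu-4h,\nu)$. For every admissible $h$, require $\Phi=1$ on the first $h$-cell $J_h$ contained in $[\nu,\infty)$, if $J_h\subseteq[1,2L]$. These cells are deterministic, and there are at most five for each $h$. By \eqref{eq:vote}, some requirement fails with probability at most
\[
5\sum_he^{-y_h}\le5e^{-x}\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le12e^{-x}.
\]

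Suppose all requirements hold. Then $\widehat\nu\ge\nu$ throughout. Indeed, while this is true, any examined cell that ends before $\nu$ lies in $(\nu-4h,\nu)$ and has $\Phi=0$.

We next show by downward induction that $\widehat\nu\le\nu+2h-2$ after the step at an admissible $h$. Before that step, $\widehat\nu\le\nu+4h-2$; for $h=L$ this holds because $\widehat\nu=2L+1$. The right endpoint of $J_h$ is at most $\nu+2h-2$. If $\widehat\nu$ does not exceed this endpoint, there is nothing to prove. Otherwise $J_h\subseteq[1,2L]\cap(\widehat\nu-4h,\widehat\nu]$, so $J_h$ is examined, and $\Phi(J_h)=1$ gives the bound. Later steps do not increase $\widehat\nu$. Consequently
\[
|\widehat\tau_k-\tau_k|\le2(h-1)\quad\text{for every admissible }h.
\]
The failure probabilities sum to at most $C_1(T/\Delta)e^{-x}$ for large $C_1$.

\emph{The two choices of $h_0$.} Take $C_0\ge6C_1$, so that $L\gamma\ge C_1x$ by \eqref{eq:conseq}. In part (1), $h_0\le L$ is admissible, and either $h_0=1$ or $h_0<2C_1x/\gamma$. In part (2), $L$ is admissible; let $h$ be the smallest admissible value. If $h=1$, the error is zero. Otherwise $h\gamma_k<2C_1y_{h/2}$. Since $h\gamma_k\ge2$, we have $2L/h\le L\gamma_k$, and so $y_{h/2}\le x+2\log\log_2(\Delta\gamma_k)$. Both bounds follow. \hfill$\blacksquare$

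\medskip
\noindent\textbf{Proof of Corollary \ref{cor:exact}.} Since $\delta\preceq1$ and $\Delta\le T\preceq n$, condition \eqref{eq:old} gives $n^2\alpha^4\succ x^2$ and $\Delta n^2\rho^2\alpha^4\succ\bar x^2$. Also $n\succ x^3$. Since $\alpha\le1$, we have $\kappa\ge n\min\{n\rho,n^2\rho^2\}\alpha^4$, and hence $\Delta\kappa\delta\succ nx^2$. Both assumptions therefore hold for large $n$. Moreover, $\gamma=\kappa\delta\succ nx^2/\Delta\succeq x^2$, while $\log\log_2(\Delta\gamma_k)\preceq x$. The bound in Theorem \ref{thm:upper}(2) tends to zero uniformly in $k$, and so does the failure probability. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Let $p=\lfloor n/6\rfloor\ge n/12$, and fix disjoint node sets $N_1,N_2,N_3$ of size $2p$. A \emph{sign vector} on $N_i$ equals $(\zeta,-\zeta)/\sqrt{2p}$ on $N_i$, with $\zeta\in\{\pm1\}^p$, and vanishes elsewhere. The inner product $\omega$ of two independent uniform sign vectors on the same set is an average of $p$ independent signs. Hence
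\begin{equation}\label{eq:subg}
\E e^{t|\omega|}\le2e^{t^2/(2p)},\qquad\E e^{t\omega^2}\le(1-2t/p)^{-1/2}\quad(0\le t<p/2\text{ in the second bound}).
\end{equation}
Put $\lambda=n\rho\alpha$. We use layers with mean
\begin{equation}\label{eq:layer}
\tfrac\rho2\mathbf 1\mathbf 1^\top+s_t\lambda(uw^\top+wu^\top),\qquad w\in\{0,\ v,\ v+\sqrt\delta\,\xi\},
\end{equation}
where $u,v,\xi$ are sign vectors on $N_1,N_2,N_3$. The $s_t$ are independent uniform signs, a device also used by \citet{Lei2024}. Since $\lambda/(2p)\le\rho/2$, the entries of \eqref{eq:layer} lie in $[0,\rho]$. Its nonzero eigenvalues are $n\rho/2$ and, if $w\ne0$, $\pm\lambda\|w\|$. All are at least $\lambda$ in absolute value.

Let $\sigma^2=\frac\rho2(1-\frac\rho2)$ and $\beta=\lambda^2/\sigma^2\le4\theta$. Suppose $\Lambda,\Lambda'$ are the likelihood ratios of independent edges with means $\rho/2+d_e$ and $\rho/2+d'_e$ against means $\rho/2$. Under the latter law, denoted ER,
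\begin{equation}\label{eq:second}
\E_{\rm ER}\Lambda\Lambda'=\prod_e(1+d_ed'_e/\sigma^2)\le\exp(\langle d,d'\rangle/\sigma^2).
\end{equation}

\emph{Part (1).} Draw $u$ and $v$ uniformly. Use $w=v$ on the first $\Delta$ layers and $w=0$ on the others. The jump is $2\ge\delta$, so this is a mixture of members of $\mathcal Q$. Let $\omega'$ be an independent copy of $\omega$. Since $\log\cosh y\le\min\{|y|,y^2/2\}$, \eqref{eq:second} and \eqref{eq:subg} bound the divergence of the mixture from ER by
\[
1+\chi^2\le\E\cosh^\Delta(\beta\omega\omega')\le\E e^{4\Delta\kappa(\omega^2+\omega'^2)}\le(1-8\Delta\kappa/p)^{-1}\le5/4 .
\]
The total variation distance from ER is thus at most $1/4$. The same holds if $w=v$ is used on the last $\Delta$ layers instead. The two mixtures are within total variation $1/2$ of each other, and their change points are $T-2\Delta\ge2\Delta$ apart. Le Cam's two-point bound gives the claim.

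\emph{Part (2), one layer.} Fix $u$ and $v$. Let $f_0$ be the law of a layer with $w=v$, averaged over $s_t$. Let $\ell_\xi$ be the density with respect to $f_0$ of the corresponding law with $w=v+\sqrt\delta\xi$. The jump between the two subspaces is $2\delta/(1+\delta)\ge\delta$. Write $\E_0$ for expectation under $f_0$ or its products. We claim that
\begin{equation}\label{eq:kernel}
\E_0\ell_\xi\ell_{\xi'}\le e^{a|\omega|},\qquad\omega=\langle\xi,\xi'\rangle,\quad a=C\kappa\delta .
\end{equation}

Let $m$ be the posterior mean of $s_t$ given the edges in $N_1\times N_2$, and put $\mu=\E_0m^2$. Let $\Lambda_{\pm\xi}$ be the likelihood ratio against ER of the edges in $N_1\times N_3$ when $s_t=\pm1$. Then $\ell_\xi=\frac{1+m}2\Lambda_\xi+\frac{1-m}2\Lambda_{-\xi}$. Under $f_0$ these edges are ER and independent of $m$. With $y=\beta\delta\omega$, \eqref{eq:second} gives
\[
\E_0\ell_\xi\ell_{\xi'}\le\cosh y+\mu\sinh y\le\min\{e^{|y|},\ e^{y^2/2+\mu|y|}\}.
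\]
The first bound proves \eqref{eq:kernel} for $\theta\ge1$. For $\theta<1$, let $\Lambda_\pm$ be the likelihood ratio against ER of the edges in $N_1\times N_2$ when $s_t=\pm1$. Then
\[
\mu=\E_{\rm ER}\frac{(\Lambda_+-\Lambda_-)^2}{2(\Lambda_++\Lambda_-)}\le\E_{\rm ER}\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2\sum_\pm\E_{\rm ER}(\Lambda_\pm-1)^2\le4(e^\beta-1)\le C\theta ,
\]
and the second bound proves \eqref{eq:kernel}.

\emph{One stretch.} Consider $4\Delta$ consecutive layers and a bit $\iota\in\{0,1\}$. Draw $\xi$ uniformly. Use $w=v+\sqrt\delta\xi$ at the positions in $(\Delta,2\Delta+\iota h]$, and $w=v$ elsewhere. Let $g_\iota$ be the mixture density with respect to $f_0^{\otimes4\Delta}$. Let $\mathcal L_\xi$ be the product of the $\ell_\xi$ over $(\Delta,2\Delta]$, so that $g_0=\E_\xi\mathcal L_\xi$. The event $\mathcal G=\{g_0\ge1/4\}$ depends only on those layers, and has probability at least $3/4$ for both values of $\iota$. Define
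\[
\mathcal M=\E_0\Big[\frac{g_1^2}{g_0};\mathcal G\Big]=\E_{\xi,\xi'}\Big\{\E_0\Big[\frac{\mathcal L_\xi\mathcal L_{\xi'}}{g_0};\mathcal G\Big]\,(\E_0\ell_\xi\ell_{\xi'})^h\Big\}.
\]
Put $\omega_0=\min\{1,4\Delta a/p\}$. By \eqref{eq:kernel}, the pairs with $|\omega|\le\omega_0$ contribute at most $e^{ha\omega_0}\E_0g_0=e^{ha\omega_0}$. Other pairs exist only if $\omega_0<1$, in which case $2\Delta a=p\omega_0/2$. By \eqref{eq:kernel}, \eqref{eq:subg} and $h\le\Delta$, they contribute at most
\[
4\E\big[e^{p\omega_0|\omega|/2};|\omega|>\omega_0\big]\le4\E e^{p\omega_0|\omega|-p\omega_0^2/2}\le8 .
\]
Hence $\mathcal M\le9e^{C_3h\gamma}$.

Suppose a test declares $\iota=1$ on an event $\mathcal E$, and write $\Prob_\iota$ for the law with density $g_\iota$. Either $\Prob_1(\mathcal E^c)\ge1/4$, or $\Prob_1(\mathcal E\cap\mathcal G)\ge1/2$. In the second case the Cauchy--Schwarz inequality gives $\Prob_0(\mathcal E)\ge1/(4\mathcal M)$. For a uniform bit, the Bayes error is therefore at least $\pi:=e^{-C_3h\gamma}/72$.

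\emph{Many stretches.} Concatenate $\lfloor T/(4\Delta)\rfloor\ge T/(8\Delta)$ independent stretches, each with its own uniform bit and its own $\xi$. Use $w=v$ on the remaining layers. All realizations belong to $\mathcal Q$. Different bit vectors give change point sets at Hausdorff distance at least $h$, so an estimate with $H<h/2$ determines every bit. The posterior of the bits factorizes over the stretches. Hence this happens with probability at most $(1-\pi)^{T/(8\Delta)}\le\exp\{-\pi T/(8\Delta)\}$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:minimax}.} The upper bound is Theorem \ref{thm:upper}(1) with the exhaustive pilot, at level $x+\log C_1$.

For the lower bounds, let $1\le h\le\Delta$ satisfy $C_3h\gamma\le x/2$. Then
\[
\frac{T}{576\Delta}e^{-C_3h\gamma}\ge\frac{\sqrt{T\eta/\Delta}}{576}\ge2\eta .
\]
Since $1-e^{-2\eta}>\eta$, Theorem \ref{thm:lower}(2) gives $\mathcal H(\eta)\ge h/2$. Above the boundary we have $\Delta\gamma\ge x$, so we may take $h=\lfloor cx/\gamma\rfloor$ whenever this is positive. Below the boundary, either $\Delta\kappa\le2cn$ and Theorem \ref{thm:lower}(1) applies, or $\Delta\kappa\delta\le2c\sqrt{nx}$. In the latter case $\Delta\gamma\le4c^2x$, and we may take $h=\Delta$. \hfill$\blacksquare$

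\end{document}
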